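# The Exact Value of a Data Pool: Optimal Selection and Scaling Laws for Transductive Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner gains by choosing its $n$ training examples from a pool of $N\gg n$ unlabeled Gaussian feature vectors. For every prior, loss and set of prediction targets, the best subset of the pool matches the $e^{-n\log(N/n)}$-quantile of a random design. This holds up to factors $1+o(1)$ in the budget and the exponent, uniformly in the dimension and the covariance. For Gaussian process regression we evaluate the optimum in closed form. When targets are few, a one-pass decision rule attains it, whereas greedy variance reduction can fail to. For power-law spectra we obtain an exact scaling law in the budget, the pool size and the number of targets. Selection saves an unbounded factor in labels when there are far fewer than $\log(N/n)$ targets, and saves nothing when there are far more.

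## 1 Introduction

A learner that may choose its training data should do better than one that may not. It should do better still if it knows which predictions it will be asked to make. Hübotter et al. (2024) formalize this setting as *transductive active learning*: labels are requested in a sample space $\mathcal S$ in order to predict on a target space $\mathcal A$. Under a submodularity assumption, they prove convergence rates for two greedy rules, VTL and ITL, which reduce the variance and the entropy of the targets.

Their upper bounds suggest that transduction needs fewer labels than induction. Their fine-tuning experiments lead them to suggest that the advantage over random selection grows with the pool. Upper bounds cannot establish either comparison, and approximation ratios (Mussmann, 2026) relate a rule to an optimum whose value is unknown. This leaves the question:

> *What is the smallest uncertainty attainable with $n$ labels from a pool of size $N$, and how can it be attained?*

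We answer it for Gaussian features with arbitrary covariance, the standard model in the theory of scaling laws. The dimension may exceed the budget or be infinite. Our contributions are:

- **Theory (Section 3):** We reduce optimal selection, for every measure of uncertainty, to a tail probability of one random design (Theorem 3.1). We compute the optimal posterior variance up to a factor $1+o(1)$ (Theorem 3.3), and give an annealed version of VTL that attains it for few targets (Theorem 3.4). No form of submodularity is assumed.
- **Application (Section 4):** We derive the exact exchange rate between selected and random examples, from a single test point to inductive active learning (Theorem 4.1).

## 2 Problem Setting

Features lie in $\mathbb R^d$ or $\ell_2$. The pool $\mathcal S$ consists of $N$ independent draws from $\gamma=\mathcal N(0,\Sigma)$, where $0<\operatorname{tr}\Sigma<\infty$. Selecting $x$ reveals $y=f(x)+\varepsilon$, where $f(x)=\langle\theta,x\rangle$ and the noise $\varepsilon\sim\mathcal N(0,\rho^2)$ is independent, with $\rho\ge0$.

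A *design* $X$ is a matrix whose rows are feature vectors. We write $X^{(n)}$ for a design with $n$ independent rows from $\gamma$, and set
$$L=\log(N/n).$$

**Measures of uncertainty.** An *uncertainty measure* is a Borel function $\mathrm{Unc}$ from designs to $[-\infty,\infty]$ with two properties:

1. Appending a row never increases it.
2. $\mathrm{Unc}(UX)=\mathrm{Unc}(X)$ for every orthogonal matrix $U$.

The second property is automatic for statistical criteria, since $y\mapsto Uy$ turns the experiment $X$ into the experiment $UX$. Examples are the objectives of VTL and ITL, the A-, D-, E- and G-criteria, the Bayes risk for any prior and loss, and the minimax risk over any set of parameters. We define
$$\mathrm{OPT}(n,N)=\min_{X\subseteq\mathcal S,\ |X|\le n}\mathrm{Unc}(X),\qquad Q_n(s)=\inf\{v:\mathbb P(\mathrm{Unc}(X^{(n)})\le v)\ge e^{-s}\}.$$

**The Gaussian process setting.** Here $f$ is a centered Gaussian process (GP) with kernel $\langle x,x'\rangle$, and the targets $a_1,\dots,a_m$ are the columns of a matrix $A\neq0$. Uncertainty is the total posterior variance
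$$F(X)=\sum_{i=1}^m\operatorname{Var}(f(a_i)\mid y_X)=\min_W\ \|A-X^\top W\|_F^2+\rho^2\|W\|_F^2 .$$
VTL minimizes $F$ greedily, and ITL coincides with VTL when $m=1$. Since $F$ does not depend on the labels, in this setting $\mathrm{OPT}$ is also the optimal Bayes risk among label-adaptive policies.

## 3 Main Results

### 3.1 The Optimal Design Is a Quantile

The pool has about $e^{nL}$ subsets of size $n$. If they were independent, the best one would have uncertainty about $Q_n(nL)$. In fact they overlap heavily, but this turns out not to matter.

**Theorem 3.1 (Value of a pool).** *There is an absolute constant $L_0$ such that the following holds for every $\Sigma$, every uncertainty measure and every $n\ge1$. Let $L\ge L_0$ and $\epsilon=13\sqrt{\log L/L}$. Then with probability at least $1-10/L$,*
$$\mathrm{OPT}(n,N)\ge Q_n\big((1+\epsilon)nL\big)\qquad\text{and}\qquad \mathrm{OPT}\big(\lfloor(1+\epsilon)n\rfloor,N\big)\le Q_n\big((1-\epsilon)nL\big).$$

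The first inequality is a union bound. The obstacle to the second is that a good design may owe its rarity to a few rows, each too rare to occur in the pool. We show that a rotation can always divide the rarity evenly among the rows. The proof is in Appendix A.1.

Some restriction on the features is necessary. Take the Laplace kernel on $[0,1]$ with uniform inputs, exact labels and one target. The variance is of the order of the distance to the nearest selected point. Hence $\mathrm{OPT}$ is of order $1/N$, whereas $Q_n(s)=O(e^{-s})$.

### 3.2 A Closed Form in the Gaussian Process Setting

For $t\ge0$, define
$$v_a(t)=\langle a,(I+t\Sigma)^{-1}a\rangle,\qquad \psi(t)=\log\det(I+t\Sigma)+\rho^2t,$$
$$\phi(t)=t\psi'(t)=\operatorname{tr}\big[t\Sigma(I+t\Sigma)^{-1}\big]+\rho^2t,\qquad J_n(t)=\int_0^t(\phi(s)-n)_+\frac{ds}s .$$
Thus $v_a(t)$ is the variance of $f(a)$ after $t\Sigma$ is added to the prior precision, and $J_0=\psi$. Let $t_n$ solve $\phi(t_n)=n$.

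Let $T=\sum_it_ie_ie_i^\top$ be the spectral decomposition of a positive semidefinite $m\times m$ matrix. Scalar functions act on $T$ through its eigenvalues. Set
$$V(T)=\sum_{i=1}^m v_{Ae_i}(t_i)=\langle\operatorname{vec}A,(I+T\otimes\Sigma)^{-1}\operatorname{vec}A\rangle,\qquad \mathcal V(n,B)=\min_{\operatorname{tr}J_n(T)\le B}V(T).$$

**Assumption 3.2.** For some $b\in(0,1]$, the function $\phi(t)/t^b$ is nondecreasing.

If $\rho>0$, this holds for every $\Sigma$ with $b=\rho^2/(\rho^2+\operatorname{tr}\Sigma)$, because $t\phi'(t)\ge\rho^2t\ge b\phi(t)$. It also holds for power-law spectra without noise.

**Theorem 3.3 (Optimal posterior variance).** *Let $n\to\infty$, $L\to\infty$ and $m^2\log n=o(n)$. Let $\Sigma,\rho,A$ vary arbitrarily, subject to Assumption 3.2 with a fixed $b$. Then, in probability,*
$$\frac{\mathrm{OPT}(n,N)}{\mathcal V(n,2nL)}\to1\qquad\text{and}\qquad\frac{F(X^{(n)})}{V(t_nI)}\to1 .$$

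The second limit is the familiar learning curve of a random design, which our proof recovers (Appendix A.2). For one target, $J_n$ may be replaced by $\psi$ (Appendix A.3). Both variances are then asymptotic to $v_a(t)$, where $t$ solves
$$\underbrace{\operatorname{tr}\big[t\Sigma(I+t\Sigma)^{-1}\big]+\rho^2t=n}_{\text{random selection}}\qquad\text{or}\qquad\underbrace{\log\det(I+t\Sigma)+\rho^2t=2n\log(N/n)}_{\text{optimal selection}} .$$
Selection multiplies the budget by $2\log(N/n)$, and replaces the effective dimension by twice the information gain.

### 3.3 An Optimal Decision Rule

Let $\Phi_a(X,u)$ be the posterior variance of $f(a)$ given $y_X$ under the kernel $\langle x,(I+u\Sigma)^{-1}x'\rangle$. The term $u\Sigma$ stands for data that have yet to be selected. Our rule exchanges it for real points, one at a time.

**Annealed VTL.** Fix $\tau>0$. Given a target $a$ and a level $t$, put $k=\lceil\psi(t)/\tau\rceil$ and $u_i=\psi^{-1}((k-i)\tau)$. Start from $X=\emptyset$. For $i=1,\dots,k$, scan unseen pool points and add the first $x$ with
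$$\Phi_a(X\cup\{x\},u_i)\le\Phi_a(X,u_{i-1}).\tag{1}$$
Given a matrix $T$, run this procedure for each pair $(Ae_i,t_i)$ in turn and return all selected points.

**Theorem 3.4 (Optimality).** *Let $L\ge L_0$, $n\ge m$ and $\tau=2L-3\log L$. Let $T$ attain $\mathcal V(0,(n-m+1)\tau)$. For every $\Sigma,\rho,A$, with probability $1-O(1/L)$, annealed VTL finishes within one pass over the pool and returns at most $n$ points with*
$$F(X)\le\mathcal V\big(0,(n-m+1)\tau\big).$$
*If the conditions of Theorem 3.3 hold and $m=o(L)$, then $F(X)/\mathrm{OPT}(n,N)\to1$ in probability.*

Each test (1) is one evaluation of the VTL objective under a modified kernel. The matrix $T$ does not depend on the pool. For one target it solves a scalar equation, and in Section 4 a multiple of the identity suffices. The annealing cannot be dropped:

**Proposition 3.5.** *There are instances of Theorem 3.3 with $d=2$ and $m=1$ on which VTL and ITL have variance at least $(1+c)\,\mathrm{OPT}(n,N)$ with probability tending to one, for a constant $c>0$.*

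We prove both results in Appendix A.3.

## 4 Scaling Laws for Active Fine-Tuning

To select fine-tuning data, Hübotter et al. (2024) treat a network as a linear function of its embeddings with a Gaussian prior. We study this model with Gaussian embeddings whose covariance has eigenvalues $k^{-\alpha}$, $k\ge1$. Fix $\alpha>1$ and $\rho\ge0$, let $c_\alpha=\pi/(\alpha\sin(\pi/\alpha))$, and put
$$\big(R(n),\beta\big)=\begin{cases}\big(c_\alpha(\rho^2/n)^{1-1/\alpha},\ 1\big)&\text{if }\rho>0,\\ \big(c_\alpha^\alpha\, n^{1-\alpha},\ 1/\alpha\big)&\text{if }\rho=0.\end{cases}$$
Below, $\sim$ means that the ratio tends to one in probability.

**Theorem 4.1 (Scaling law).** *Let $n\to\infty$ and $L\to\infty$. Draw $m=n^{o(1)}$ targets independently from $\gamma$, independently of the pool. Then $F(X^{(n)})/m\sim R(n)$, and*
$$\frac{\mathrm{OPT}(n,N)}m\sim R(\mu n),\qquad\text{where }\mu\ge1\text{ solves}\quad \mu-1-\log\mu=\frac{2\beta\log(N/n)}m .$$
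*Moreover, if $L=n^{o(1)}$, the smallest population risk $\mathbb E_{a\sim\gamma}\operatorname{Var}(f(a)\mid y_X)$ among all $n$-subsets of the pool is $\sim R(n)$.*

The proof is in Appendix A.4. One selected example is worth $\mu$ random examples.

**When does transduction beat induction?** If $m\ll L$, then $\mu\sim2\beta L/m$, which grows without bound with the pool. If $m\gg L$, then $\mu\to1$. In particular, on a pool of polynomial size, no inductive active learner improves even the leading constant of random sampling. For $N/n=10^6$ and $\beta=1$, the formula gives $\mu\approx32,\ 5.5,\ 1.9$ for $m=1,\ 10,\ 100$.

**Can selection change the scaling exponent?** Not with a polynomial pool. For one target, multiplying the effective budget by $n^c$ requires $\log N$ of order $n^c$, and this order suffices.

## 5 Related Work

**Transductive active learning.** Target-directed selection goes back to MacKay (1992) and Yu et al. (2006). Hübotter et al. (2024) prove convergence rates, and Hübotter et al. (2025) apply the approach to test-time fine-tuning. Mussmann (2026) shows that the approximation ratio of greedy variance reduction is linear in the largest initial leverage score. These results cover general pools but do not evaluate the optimum.

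**Experimental design and data pruning.** Rounding a convex relaxation is nearly optimal when the budget is large compared with the dimension or effective dimension (Allen-Zhu et al., 2021; Dereziński et al., 2020). Our results need no such relation. Cui et al. (2020) and Sorscher et al. (2022) study selection for the perceptron by the replica method, the former through large deviations over subsets. Kolossov et al. (2024) analyze selection guided by a surrogate model. For the learning curves of random designs, see Bordelon et al. (2020) and Cheng and Montanari (2024).

**Sparse regression codes.** The closest precedent for Theorems 3.3 and 3.4 is the case $\Sigma=I$, $\rho=0$, $m=1$, where selection is sparse approximation from a random dictionary. Its connection to rate–distortion theory is known (Fletcher et al., 2006; Jeong and Kim, 2009). Successive approximation attains the distortion-rate function there (Venkataramanan et al., 2014; Reeves and Venkataramanan, 2026). Annealed VTL shares this successive structure, and its moving potential resembles the barrier method of Batson et al. (2012).

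**Thresholds.** The spread lemma (Alweiss et al., 2021; Frankston et al., 2021) and the theorem of Park and Pham (2024) locate thresholds by accounting for all sub-configurations. Theorem 3.1 says that for Gaussian designs it suffices to count whole configurations. Lemma A.3 adapts the planting proof of Mossel et al. (2022). The new ingredient is Lemma A.2, which constructs a spread measure from rotation invariance using the drift of Föllmer (1985); see also Lehec (2013).

## 6 Conclusion

For Gaussian features, we identified the value of a pool under every uncertainty measure, computed it for GP regression, and showed how it is shared among targets. Several questions remain open. Theorem 3.1 concerns selection without labels, and adaptivity may help under non-Gaussian priors. Our rule is proved optimal only for $m=o(L)$, and we give no complexity bound for finding the optimal $T$ in general. Bounded ratios $N/n$ and clustered pools are not covered.

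## References

- Allen-Zhu, Li, Singh, Wang (2021). Near-optimal discrete optimization for experimental design. *Math. Program.*
- Alweiss, Lovett, Wu, Zhang (2021). Improved bounds for the sunflower lemma. *Ann. Math.*
- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bordelon, Canatar, Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML.*
- Cheng, Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- Craig (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *MILCOM.*
- Cui, Saglietti, Zdeborová (2020). Large deviations for the perceptron model and consequences for active learning. *MSML.*
- Dereziński, Liang, Mahoney (2020). Bayesian experimental design using regularized determinantal point processes. *AISTATS.*
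- Fletcher, Rangan, Goyal, Ramchandran (2006). Denoising by sparse approximation. *EURASIP J. Appl. Signal Process.*
- Föllmer (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems.*
- Frankston, Kahn, Narayanan, Park (2021). Thresholds versus fractional expectation-thresholds. *Ann. Math.*
- Hübotter, Sukhija, Treven, As, Krause (2024). Transductive active learning: theory and applications. *NeurIPS.*
- Hübotter, Bongni, Hakimi, Krause (2025). Efficiently learning at test-time: active fine-tuning of LLMs. *ICLR.*
- Jeong, Kim (2009). Sparse linear representation. arXiv:0905.1990.
- Kolossov, Montanari, Tandon (2024). Towards a statistical theory of data selection under weak supervision. *ICLR.*
- Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*
- MacKay (1992). Information-based objective functions for active data selection. *Neural Comput.*
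- Mossel, Niles-Weed, Sun, Zadik (2022). A second moment proof of the spread lemma. arXiv:2209.11347.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Mussmann (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- Park, Pham (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*
- Reeves, Venkataramanan (2026). Lossy compression via sparse regression codes: generalized construction and finite-length bounds. arXiv:2608.14494.
- Sorscher, Geirhos, Shekhar, Ganguli, Morcos (2022). Beyond neural scaling laws. *NeurIPS.*
- Venkataramanan, Sarkar, Tatikonda (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory.*
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Yu, Bi, Tresp (2006). Active learning via transductive experimental design. *ICML.*

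# Appendices

## A Proofs

This appendix is organized as follows:

1. Appendix A.1 proves Theorem 3.1.
2. Appendix A.2 proves Theorem 3.3.
3. Appendix A.3 proves Theorem 3.4 and Proposition 3.5.
4. Appendix A.4 proves Theorem 4.1.
5. Appendix A.5 states the standard facts (F1)–(F4) that we use.

The letters $c,C$ denote positive constants that may change between occurrences.

### A.1 Proof of Theorem 3.1

Call a Borel family $\mathcal G$ of designs a *goal* if it is closed under $X\mapsto UX$ for orthogonal $U$ and under appending rows. Sublevel sets of uncertainty measures are goals. The probability $p_n(\mathcal G)=\mathbb P(X^{(n)}\in\mathcal G)$ is nondecreasing in $n$, and $p_0(\mathcal G)$ indicates whether $\mathcal G$ contains the empty design. We write $X_S$ for the rows of $X$ indexed by $S$. All constants in this subsection are absolute.

Every symmetric matrix has a constant diagonal in some orthonormal basis. We first show that a random basis does nearly as well with probability that is only exponentially small.

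**Lemma A.1 (Balanced bases).** *Let $\Lambda$ be a real $n\times n$ matrix with $\|\Lambda\|_F\le Rn$, where $R\ge1$. For a Haar orthogonal matrix $U$,*
$$\mathbb P\big((U\Lambda U^\top)_{ii}\le\operatorname{tr}\Lambda/n+3\ \text{ for all }i\big)\ge(c/R)^n.$$

*Proof.* We may assume that $\Lambda$ is symmetric. Let $H$ be symmetric and traceless on $\mathbb R^k$, with $k\ge2$ and $\|H\|_F\le h$. We claim that a uniform unit vector $u$ satisfies
$$\mathbb P(|u^\top Hu|\le\delta h/k)\ge c\delta\qquad(0<\delta\le1).\tag{2}$$

Assume $H\ne0$. For a standard Gaussian $g$, the variable $\xi=g^\top Hg$ is centered and has $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality gives $(\mathbb E\xi_\pm)^2=(\mathbb E|\xi|)^2/4\ge\mathbb E\xi^2/60$. By Cauchy–Schwarz, $\xi$ takes each sign with probability at least $1/60$.

Let $\Pi$ be the plane spanned by two independent Gaussian vectors. With probability at least $60^{-2}$, the quadratic form vanishes somewhere on the unit circle of $\Pi$. The compression $H_\Pi$ satisfies
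$$\mathbb E\|H_\Pi\|_F^2\le\frac{4h^2}{k(k+2)}+\frac{2h^2}{k(k-1)}\le\frac{8h^2}{k^2}.$$
So with probability at least $c$, the form has a zero on the circle and is $(Ch/k)$-Lipschitz in the angle. It is then at most $\delta h/k$ in absolute value on an arc of length $\delta/C$. A uniform point of this random circle is uniform on the sphere, which proves (2).

Now reveal the rows of $U$ one at a time. When $k\ge2$ dimensions remain, let $\Lambda_k$ be the compression of $\Lambda$ to them, and let $m_k=\operatorname{tr}\Lambda_k/k$. Apply (2) with $H=\Lambda_k-m_kI$, $h=Rn$ and $\delta=k^2/(Rn^2)$. With conditional probability at least $c\delta$, the next row satisfies $|u^\top\Lambda u-m_k|\le k/n$. In that case
$$|m_{k-1}-m_k|\le\frac k{n(k-1)}\le\frac2n.$$
If this happens for every $k\ge2$, all diagonal entries are at most $m_n+3$, including the last, which equals $m_1$. The probability is at least $(c/R)^n(n!/n^n)^2\ge(c/(e^2R))^n$. ∎

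**Lemma A.2 (Spreading).** *Let $\ell\ge1$, and let $\mathcal G$ be a goal with $p=p_n(\mathcal G)\ge e^{-n\ell}$. There is a probability measure $\nu$ on the $n$-row designs in $\mathcal G$ such that, for all $S\subseteq[n]$ and all Borel sets $E$,*
$$\nu(X_S\in E)\le(C_1\ell)^n\,e^{|S|\ell}\,\gamma^{|S|}(E).$$

*Proof.* Let $Z_1,\dots,Z_n$ be independent standard Brownian motions on $[0,1]$, each with one coordinate per eigenvector of $\Sigma$. Let $X$ have rows $\Sigma^{1/2}Z_i(1)$. The variable
$$\Xi=\frac{\mathbf 1\{X\in\mathcal G\}+p}{2p}\in[1/2,\,1/p]$$
has mean one. Put $\tilde{\mathbb P}=\Xi\cdot\mathbb P$, so that $\tilde{\mathbb P}(X\in\mathcal G)\ge1/2$. Let $v=(v_1,\dots,v_n)$ be the drift from (F1), and let $\tilde Z_i=Z_i-\int v_i\,dt$. Define the $n\times n$ matrix
$$\Lambda_{ij}=\int_0^1\langle v_i,dZ_j\rangle-\frac12\int_0^1\langle v_i,v_j\rangle dt=\int_0^1\langle v_i,d\tilde Z_j\rangle+\frac12\int_0^1\langle v_i,v_j\rangle dt .$$
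Its trace is $\log\Xi\le n\ell$. The diagonal entry $\Lambda_{ii}$ is the share of the log-likelihood ratio carried by row $i$.

*Step 1: The size of $\Lambda$.* Since $\tilde Z$ is a Brownian motion under $\tilde{\mathbb P}$,
$$\frac12\tilde{\mathbb E}\int\sum_i\|v_i\|^2dt=\tilde{\mathbb E}\log\Xi\le n\ell .$$
Apply Itô's isometry to the stochastic integrals, and bound the Frobenius norm of the remaining positive semidefinite matrix by its trace. This gives $\tilde{\mathbb E}\|\Lambda\|_F\le\sqrt{2n^2\ell}+n\ell\le3n\ell$. Hence
$$\tilde{\mathbb P}(X\in\mathcal G,\ \|\Lambda\|_F\le12n\ell)\ge1/4.\tag{3}$$

*Step 2: Balancing the rows.* For a fixed orthogonal $U$, the map $Z\mapsto UZ$ preserves $\mathbb P$ and the event $\{X\in\mathcal G\}$, and hence also $\Xi$ and $\tilde{\mathbb P}$. Uniqueness in (F1) gives $v(UZ)=Uv(Z)$, so $\Lambda(UZ)=U\Lambda(Z)U^\top$ almost surely. Thus the $\tilde{\mathbb P}$-probability of
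$$\Omega=\{X\in\mathcal G,\ \Lambda_{ii}\le\ell+3\text{ for all }i\}$$
is unchanged when $\Lambda$ is replaced by $U\Lambda U^\top$. Averaging over $U$, we obtain $\tilde{\mathbb P}(\Omega)\ge\frac14(c/(12\ell))^n$ from (3) and Lemma A.1.

*Step 3: The marginals.* We have
$$\tilde{\mathbb P}(\Omega,\,X_S\in E)\overset{(i)}\le e^{|S|(\ell+3)}\,\mathbb E\Big[e^{\sum_{i\notin S}\Lambda_{ii}}\,\mathbf 1\{X_S\in E\}\Big]\overset{(ii)}\le e^{|S|(\ell+3)}\gamma^{|S|}(E),$$
where (i) uses $\Xi=e^{\operatorname{tr}\Lambda}$ and the definition of $\Omega$. For (ii), the exponential is the final value of a stochastic exponential driven by $(Z_i)_{i\notin S}$. The martingale $\mathbb P(X_S\in E\mid\mathcal F_t)$ is driven by $(Z_i)_{i\in S}$. Their covariation vanishes, so their product is a nonnegative local martingale, and hence a supermartingale.

Take $\nu$ to be the law of $X$ under $\tilde{\mathbb P}(\cdot\mid\Omega)$. ∎

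From now on, $\ell$ exceeds a large absolute constant, and
$$\eta=2\sqrt{\log\ell/\ell}\le1/6,\qquad M=\lceil e^{(1+\eta)\ell}\rceil .$$

**Lemma A.3 (One round).** *Let $\mathcal G$ be a goal with $p_n(\mathcal G)\ge e^{-n\ell}$, and let $Y$ be a pool of $nM$ points. Let $\mathcal G_Y$ consist of the designs that lie in $\mathcal G$ after appending at most $n$ suitable points of $Y$. Then $\mathcal G_Y$ is a goal. With probability at least $1-4\ell^{-n}$, some integer $0\le k<\eta n$ has $p_k(\mathcal G_Y)\ge e^{-2\eta n\ell}$.*

*Proof.* The first claim holds because row permutations and block-diagonal rotations are orthogonal.

Let $\nu$ be given by Lemma A.2. It has a density $g$ with respect to $\gamma^n$, which we take to vanish outside $\mathcal G$. Its marginal densities satisfy $g_S\le(C_1\ell)^ne^{|S|\ell}$ almost everywhere. Split $Y$ into $n$ blocks of size $M$. Draw $X\sim\nu$ independently of $Y$, and insert row $i$ into block $i$ at an independent uniform position.

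Let $\mathcal Z$ be the sum of $g$ over all ways of choosing one point from each enlarged block. The enlarged pool has density $\mathcal Z/(M+1)^n$ with respect to the product Gaussian measure. With $\delta=\ell^{-n}$, it follows that
$$\mathbb P(\mathcal Z\le\delta M^n)\le\delta .$$
Let $\mathcal Z_S$ be the contribution of the choices that use the inserted row exactly in the blocks $i\in S$. Then
$$\mathbb E\mathcal Z_S=M^{n-|S|}\,\mathbb Eg_S(X_S)\le M^n(C_1\ell)^ne^{-\eta\ell|S|}.$$
Since $e^{\eta^2\ell}=\ell^4$, we get
$$\mathbb E\sum_{|S|\ge\eta n}\mathcal Z_S\le M^n(2C_1\ell^{-3})^n\le\delta^2M^n .$$
By Markov's inequality, outside an event of probability $2\delta$, some $S$ with $|S|<\eta n$ has $\mathcal Z_S>0$. This implies $X_S\in\mathcal G_Y$.

With probability at least $1-4\delta$ over $Y$, the conditional probability of this outcome is at least $1/2$. For such $Y$, one set $S$ with $|S|<\eta n$ has $\nu(X_S\in\mathcal G_Y)\ge2^{-n-1}$. Lemma A.2 then gives
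$$p_{|S|}(\mathcal G_Y)\ge(4C_1\ell)^{-n}e^{-\eta n\ell}\ge e^{-2\eta n\ell}.\qquad∎$$

*Proof of Theorem 3.1.* By the definition of the quantile,
$$\mathbb P\big(\mathrm{Unc}(X^{(n)})<Q_n(s)\big)\le e^{-s}\le\mathbb P\big(\mathrm{Unc}(X^{(n)})\le Q_n(s)\big).$$
Since $\binom Nn\le e^{n(L+1)}$, the first inequality of the theorem fails with probability at most $e^{n(1-\epsilon L)}\le1/L$.

For the second, put $\ell=(1-\epsilon)L$ and $\mathcal G=\{\mathrm{Unc}\le Q_n(n\ell)\}$. For large $L$ we have $6\eta\le\epsilon$. Apply Lemma A.3 to the first $nM$ pool points, and suppose its conclusion holds.

- If $\eta n\le1$, then $k=0$. The empty design lies in $\mathcal G_Y$, so these points contain a member of $\mathcal G$, and we stop.
- Otherwise, set $n'=\lceil2\eta n\rceil\le3\eta n$. Then $p_{n'}(\mathcal G_Y)\ge e^{-n'\ell}$, and we repeat with $(\mathcal G_Y,n')$ on fresh pool points.

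The sizes decrease by a factor of at most $3\eta\le1/2$, so the process stops. Unwinding the definitions gives a member of the original goal with at most $n/(1-3\eta)\le(1+\epsilon)n$ rows. The process uses at most $2nM\le N$ pool points. It fails with probability at most $\sum_{k\ge1}4\ell^{-k}\le9/L$. ∎

### A.2 Proof of Theorem 3.3

We compute the large deviations of $F(X^{(n)})$ and then apply Theorem 3.1.

The function $V$ is nonincreasing in the Loewner order, and $V(\kappa T)\le V(T)/\kappa$ for $\kappa\in(0,1]$. Assumption 3.2 gives $\phi(\kappa^{1/b}t)\le\kappa\phi(t)$, and therefore $J_{\kappa n}(\kappa^{1/b}t)\le\kappa J_n(t)$. Hence
$$\mathcal V(\kappa n,\kappa B)\le\kappa^{-1/b}\,\mathcal V(n,B).\tag{4}$$
Also, $\mathcal V$ is nonincreasing in both arguments, which may be any nonnegative reals.

Multiplying the features and $\rho$ by $\sqrt{t_n}$ changes neither $F$ nor $\mathcal V$. In the next three lemmas we therefore assume $t_n=1$. Put
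$$\mathcal J(t)=\psi(t)-\psi(1)-n\log t=\int_1^t(\phi(s)-n)\frac{ds}s\ \ge\ 0 .$$
Then $J_n(t)=\mathcal J(\max\{t,1\})\le\mathcal J(t)$. Assumption 3.2 implies
$$\mathcal J(e^s)\ge n\int_0^s(e^{bu}-1)\,du\qquad(s\in\mathbb R).\tag{5}$$
Write $X=X^{(n)}$. For $W\in\mathbb R^{n\times m}$, write $T=W^\top W$. Define
$$D=\frac{\det(\rho^2I+XX^\top)}{n!\,e^{\psi(1)}},\qquad \omega_m(dW)=\frac{(n!)^{m/2}}{(2\pi)^{nm/2}}\,(\det T)^{-n/2}\,dW .$$
We have $D>0$ almost surely, since Assumption 3.2 forces $\Sigma$ to have infinite rank if $\rho=0$.

**Lemma A.4.** *Suppose $m^2\log n=o(n)$.*

1. *For each fixed $\eta>0$, $\int e^{-\eta\operatorname{tr}\mathcal J(T)}d\omega_m\le e^{o(n)}$.*
2. *With $\zeta=C\sqrt{m/n}$, every $T_*\succ0$ satisfies $\omega_m\big((1-\zeta)T_*\preceq T\preceq T_*\big)\ge1/2$.*
3. *For each integer $q\ge1$, $\mathbb ED^q\le(n+1)^{q^2}$.*

*Proof.* (1) By (F2), under $\omega_m$ the logarithms $s_1>\dots>s_m$ of the eigenvalues of $T$ have density
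$$(n!)^{m/2}c_{n,m}\prod_{i<j}2\sinh\frac{s_i-s_j}2 .$$
By Stirling's formula the constant is $e^{O(m^2\log n)}$. The product is at most $\prod_ie^{m|s_i|/2}$. By (5), $\mathcal J(e^s)\ge c_bn|s|$ for $|s|\ge1$. So for large $n$,
$$\int e^{m|s|/2-\eta\mathcal J(e^s)}ds\le3e^{m/2},$$
and the whole integral is at most $e^{O(m^2\log n)}$.

(2) Since $n!\ge(n/e)^n$ and $1/t\ge e^{1-t}$, the measure $\omega_m$ dominates the law of a matrix with independent $\mathcal N(0,1/n)$ entries. By (F2), $\omega_m(\|T-I\|\le\zeta/2)\ge1/2$. Moreover, $\omega_m$ is invariant under $W\mapsto WR$ for every invertible $R$. Take $R=(T_*/(1+\zeta/2))^{1/2}$.

(3) Let $\lambda_k$ be the eigenvalues of $\Sigma$, and write $X=G\Sigma^{1/2}$ in its eigenbasis with $G$ standard Gaussian. By Cauchy–Binet,
$$\det(\rho^2I+XX^\top)=\sum_{S\subseteq[n]}\rho^{2(n-|S|)}\sum_{|S'|=|S|}\det(G_{S,S'})^2\prod_{k\in S'}\lambda_k .$$
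We have $\|\chi_k^2\|_q^q=k(k+2)\cdots(k+2q-2)\le(k+q)^q$. By (F2), a squared minor of order $r\le n$ therefore has $L^q$ norm at most $r!\binom{r+q}q\le r!\,(n+1)^q$. Let $\mathsf e_r$ be the $r$-th elementary symmetric polynomial. Minkowski's inequality bounds the $L^q$ norm of the determinant by
$$(n+1)^q\,n!\sum_{r=0}^n\frac{\rho^{2(n-r)}}{(n-r)!}\,\mathsf e_r(\lambda)\le(n+1)^q\,n!\,e^{\rho^2}\prod_k(1+\lambda_k)=(n+1)^q\,n!\,e^{\psi(1)}.\qquad∎$$

After weighting by a power of $D$, the law of $F(X)$ can be computed exactly.

**Lemma A.5.** *For large $n$ and every Borel set $E\subseteq\mathbb R$,*
$$\mathbb E\big[D^{-m/2}\mathbf 1\{F(X)\in E\}\big]=\int_{V(T)\in E}e^{-\operatorname{tr}\mathcal J(T)/2}\,d\omega_m .$$

*Proof.* For $z\ge0$, consider
$$\exp\Big(-\tfrac12\|\sqrt zA-X^\top W\|_F^2-\tfrac12\rho^2\|W\|_F^2\Big).$$
Its integral over $W$ is $(2\pi)^{nm/2}\det(\rho^2I+XX^\top)^{-m/2}e^{-zF(X)/2}$.

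For fixed $W$ with $T=\sum_it_ie_ie_i^\top$, the vectors $X^\top We_i$ are independent with laws $\mathcal N(0,t_i\Sigma)$. By (F3), its expectation over $X$ is $e^{-\operatorname{tr}\psi(T)/2-zV(T)/2}$.

By Tonelli's theorem, the two measures in the statement have the same Laplace transform. They are finite by Lemma A.4(1), so they are equal. ∎

**Lemma A.6 (Large deviations).** *Fix an even integer $K\ge4$. The following hold uniformly in $B\ge0$.*

1. *If $V(T)\in E$ implies $\operatorname{tr}\mathcal J(T)\ge B$, then $\mathbb P(F(X)\in E)\le e^{-(1-2/K)B/2+o(n)}$.*
2. *$\mathbb P\big(F(X)\le\mathcal V(n,B)/(1-\zeta)\big)\ge e^{-(1+2/K)B/2-o(n)}$.*

*Proof.* (1) We have
$$\mathbb P(F\in E)\overset{(i)}\le\big(\mathbb E[D^{-m/2}\mathbf 1\{F\in E\}]\big)^{\frac K{K+1}}\big(\mathbb ED^{Km/2}\big)^{\frac1{K+1}}\overset{(ii)}\le\exp\Big(-\frac{K-1}{K+1}\cdot\frac B2+o(n)\Big),$$
where (i) is Hölder's inequality. Step (ii) uses Lemma A.5, Lemma A.4(1) with $\eta=1/(2K)$, and Lemma A.4(3).

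(2) Let $T_*$ attain $\mathcal V(n,B)$. As $J_n$ vanishes on $[0,1]$, we may take $T_*\succeq I$. Suppose $(1-\zeta)T_*\preceq T\preceq T_*$. Then $V(T)$ lies in $E=[0,\mathcal V(n,B)/(1-\zeta)]$. Comparing ordered eigenvalues gives
$$\operatorname{tr}\mathcal J(T)\le B+m\mathcal J(1-\zeta)=B+O(m^2),$$
where we used $\phi(s)\ge ns$ on $[0,1]$, by concavity. Consequently,
$$\tfrac12e^{-B/2-O(m^2)}\overset{(i)}\le\mathbb E[D^{-m/2}\mathbf 1\{F\in E\}]\overset{(ii)}\le\big(\mathbb ED^{-Km/2}\big)^{1/K}\,\mathbb P(F\in E)^{1-1/K},$$
where (i) follows from Lemmas A.5 and A.4(2), and (ii) is Hölder's inequality. Lemmas A.5 and A.4(1), with $Km$ in place of $m$, give $\mathbb ED^{-Km/2}\le e^{o(n)}$. The claim follows from $K/(K-1)\le1+2/K$. ∎

*Proof of Theorem 3.3.* Fix $\delta\in(0,1)$. Choose $K$ with $(1-2/K)(1+\delta)>1>(1+2/K)(1-\delta)$.

*Lower bound.* Put $B=2(1+\delta)nL$. If $V(T)<\mathcal V(n,B)$, then $\operatorname{tr}\mathcal J(T)\ge\operatorname{tr}J_n(T)>B$. Apply Lemma A.6(1), a union bound over at most $e^{n(L+1)}$ subsets, and (4). With probability tending to one,
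$$\mathrm{OPT}(n,N)\ge\mathcal V(n,B)\ge(1+\delta)^{-1/b}\,\mathcal V(n,2nL).$$

*Upper bound.* Put $n'=\lceil(1-\delta)n\rceil$, $L'=\log(N/n')\ge L$ and $B=2(1-\delta)n'L$. Let $\epsilon\to0$ be as in Theorem 3.1 for $L'$. Lemma A.6(2) at sample size $n'$, followed by (4), gives
$$Q_{n'}\big((1-\epsilon)n'L'\big)\le(1+o(1))\,\mathcal V(n',B)\le(1+o(1))(1-\delta)^{-2/b}\,\mathcal V(n,2nL).$$
Eventually $(1+\epsilon)n'\le n$. By Theorem 3.1, $\mathrm{OPT}(n,N)$ is at most the left side with probability tending to one.

*Random design.* Normalize $t_n=1$. If $V(T)/V(I)$ lies outside $[1-\delta,(1-\delta)^{-1}]$, then so does an eigenvalue of $T$. By (5), $\operatorname{tr}\mathcal J(T)\ge c_{b,\delta}n$. Lemma A.6(1) shows that $F(X)/V(I)$ lies in this interval with probability tending to one.

Since $\delta$ was arbitrary, the theorem follows. ∎

### A.3 Proofs of Theorem 3.4 and Proposition 3.5

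**Lemma A.7 (One step).** *Let $z\sim\mathcal N(0,\Gamma)$ with $\Gamma$ of trace class. Let $\delta>0$ and $\tau=\log\det(I+\delta\Gamma)+\rho^2\delta$. For every vector $h$,*
$$\mathbb P\Big(\min_{w\in\mathbb R}\|h-wz\|^2+\rho^2w^2\le\langle h,(I+\delta\Gamma)^{-1}h\rangle\Big)\ge\mathbb P(\chi_1^2\ge\tau).$$

*Proof.* Put $g=\langle h,\delta\Gamma(I+\delta\Gamma)^{-1}h\rangle$. If $g=0$, take $w=0$. Otherwise the event is, almost surely, $\langle h,z\rangle^2\ge g(\rho^2+\|z\|^2)$. Writing $z=\Gamma^{1/2}\xi$ with $\xi$ standard Gaussian, it becomes
$$\langle\xi,H\xi\rangle\ge\rho^2,\qquad H=g^{-1}\Gamma^{1/2}hh^\top\Gamma^{1/2}-\Gamma .$$
The nonzero vector $e=(\delta^{-1}I+\Gamma)^{-1}\Gamma^{1/2}h$ satisfies $He=\Gamma^{1/2}h-\Gamma e=e/\delta$. Let $P$ be the projection onto $e^\perp$, and let $\xi_0=\langle\xi,e\rangle/\|e\|$. Since $H\succeq-\Gamma$, the event holds whenever
$$\xi_0^2\ge Y:=\delta\big(\rho^2+\langle\xi,P\Gamma P\xi\rangle\big).$$

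The variables $\xi_0$ and $Y$ are independent. The ordered eigenvalues of $P\Gamma P$ are at most those of $\Gamma$, and $1+\kappa x\le(1+x)^\kappa$ for $\kappa\ge1$ and $x\ge0$. So for every $\kappa\ge1$,
$$\mathbb Ee^{-\kappa Y/2}=e^{-\kappa\delta\rho^2/2}\det(I+\kappa\delta P\Gamma P)^{-1/2}\ge e^{-\kappa\tau/2}.$$
Set $\kappa=1/\sin^2\vartheta$ and integrate using (F4). This gives $\mathbb P(\xi_0^2\ge Y)\ge\mathbb P(\chi_1^2\ge\tau)$. ∎

*Proof of Theorem 3.4.* Consider step $i$ for a target $a$. We have
$$\Phi_a(X,u)=\min_w\ v_{a-X^\top w}(u)+\rho^2\|w\|^2 .$$
Let $w$ be a minimizer at $u=u_{i-1}$, and put $r=a-X^\top w$. Keeping these weights on the old rows, we see that (1) holds if
$$\min_{w'\in\mathbb R}\ v_{r-w'x}(u_i)+\rho^2w'^2\le v_r(u_{i-1}).$$
With $G=(I+u_i\Sigma)^{-1}$, this is the event of Lemma A.7 for
$$z=G^{1/2}x,\qquad h=G^{1/2}r,\qquad\Gamma=G\Sigma,\qquad\delta=u_{i-1}-u_i .$$
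Moreover, $\log\det(I+\delta\Gamma)+\rho^2\delta=\psi(u_{i-1})-\psi(u_i)=\tau$. Each unseen point is therefore accepted with conditional probability at least
$$\mathbb P(\chi_1^2\ge\tau)\ge c\,e^{-\tau/2}/\sqrt\tau\ge cLe^{-L}.$$

The number of points to be selected is $\sum_i\lceil\psi(t_i)/\tau\rceil<\operatorname{tr}\psi(T)/\tau+m\le n+1$. On an infinite pool, the expected number of inspected points is thus at most $N/(cL)$. By Markov's inequality, $N$ points suffice with probability $1-O(1/L)$.

Chaining (1) shows that the points selected for $(a,t)$ satisfy $\Phi_a(X,0)\le v_a(u_0)\le v_a(t)$. Since $F$ is the sum of the posterior variances at $Ae_1,\dots,Ae_m$, the union of all selected points has $F\le V(T)$. This proves the first claim.

For the second, Assumption 3.2 gives $\psi\le\phi/b$. For $\delta\in(0,1)$, split the integral $\psi(t)=\int_0^t\phi(s)\,ds/s$ at the point where $\phi=n/\delta$. This yields
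$$\psi(t)\le\frac n{\delta b}+\frac{J_n(t)}{1-\delta}.$$
If $m=o(L)$, a minimizer $T_*$ for $\mathcal V(n,2nL)$ therefore has $\operatorname{tr}\psi(T_*)\le(1+o(1))2nL$. By (4) and monotonicity, $\mathcal V(0,B)/\mathcal V(n,2nL)\to1$ whenever $B/(2nL)\to1$. This applies to $B=(n-m+1)\tau$, and Theorem 3.3 completes the proof. ∎

*Proof of Proposition 3.5.* Take $\Sigma=\operatorname{diag}(1,1/2)$, $a=(1,1)$, $\rho^2=2nL$ and $\log n=o(L)$. Assumption 3.2 holds with $b=1/2$, and $J_n(t)/(2nL)\to t$. So Theorem 3.3 gives $\mathrm{OPT}\to v_a(1)$.

Write pool points as $x=\sqrt{2L}\,\Sigma^{1/2}z$. The angle of $z$ is uniform, and $\mathbb P(\|z\|^2>s)=e^{-Ls}$. So with probability tending to one, all points have $\|z\|\le1+o(1)$, and every point of the unit circle has $n$ of them within distance $o(1)$.

After $k$ steps, the posterior precision is
$$P_k=I+\frac1n\sum_{i\le k}\Sigma^{1/2}z_iz_i^\top\Sigma^{1/2}=I+O(k/n).$$
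VTL maximizes $\langle z,\Sigma^{1/2}P_k^{-1}a\rangle^2/(1+O(1/n))$. Its first $\delta n$ choices therefore lie within $O(\delta)+o(1)$ of the line spanned by $\Sigma^{1/2}a$.

The vector $r=(I+\Sigma)^{-1}a$ is not parallel to $a$. For a small fixed $\delta$, these choices thus satisfy $\langle z,\Sigma^{1/2}r\rangle^2\le(1-c)\langle r,\Sigma r\rangle$. Hence
$$F=\langle a,P_n^{-1}a\rangle\ge2\langle a,r\rangle-\langle r,P_nr\rangle\ge v_a(1)+c\delta\langle r,\Sigma r\rangle-o(1).\qquad∎$$

### A.4 Proof of Theorem 4.1

Let $r(t)=\operatorname{tr}[\Sigma(I+t\Sigma)^{-1}]=\sum_k(k^\alpha+t)^{-1}$. Comparison with integrals shows that, as $t\to\infty$,
$$r(t)\sim c_\alpha t^{1/\alpha-1},\qquad\phi(t)\sim\text{const}\cdot t^\beta,\qquad t\phi'(t)/\phi(t)\to\beta .$$
The last ratio is continuous and positive, and it tends to $1$ as $t\to0$. So Assumption 3.2 holds. We also obtain $t_n\ge cn$ and $r(t_n)\sim R(n)$. Theorem 3.3 holds along arbitrary sequences of targets, so we may apply it conditionally on $A$.

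**Concentration of the targets.** Write $A^\top(I+t\Sigma)^{-1}A=r(t)(I+E_t)$. Since $\|\Sigma(I+t\Sigma)^{-1}\|\le1/t$,
$$\mathbb E\|E_t\|_F^2\le\frac{2m^2}{t\,r(t)}=O(m^2t^{-1/\alpha}).$$
For fixed $\delta>0$, the sum of these bounds over the grid $t_n(1+\delta)^k$, $k\ge0$, tends to zero. Between consecutive grid points, $(I+t\Sigma)^{-1}$ changes by a factor of at most $1+\delta$. Hence $\sup_{t\ge t_n}\|E_t\|\to0$ in probability. Uniformly over $T\succeq t_nI$, we get
$$V(T)\sim c_\alpha\operatorname{tr}T^{1/\alpha-1}.$$
In particular, $F(X^{(n)})/m\sim R(n)$.

**The optimal allocation.** In the definition of $\mathcal V(n,2nL)$ we may restrict to $T\succeq t_nI$. Both $t^{1/\alpha-1}$ and $J_n(t)$ are convex in $\log t$. Replacing the eigenvalues of $T$ by their geometric mean therefore shows that
$$\mathcal V(n,2nL)/m\sim r(t),\qquad\text{where }J_n(t)=2nL/m .$$
Put $\tilde\mu=(t/t_n)^\beta$ and $h(x)=x-1-\log x$. Uniformly in $s\ge t_n$, we have $\phi(s)\sim n(s/t_n)^\beta$. Thus
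$$h(\mu)=\beta J_n(t)/n=h(\tilde\mu)+o(\tilde\mu).$$
This forces $\tilde\mu/\mu\to1$. Along bounded subsequences, use the continuity of the inverse of $h$ on $[1,\infty)$. Along divergent ones, use $h(x)\sim x$. Consequently,
$$\mathrm{OPT}(n,N)/m\sim r(t_n)\,\mu^{-(1-1/\alpha)/\beta}\sim R(\mu n).$$

**Population risk.** Denote the population risk by $\bar F(X)$. Draw $m=\lceil L^2\rceil$ auxiliary targets, so that $\mu\to1$. For any design $X$ that depends only on the pool, $F(X)/m$ has conditional mean $\bar F(X)$ and conditional variance at most $2\bar F(X)^2/m$. Hence $\bar F(X)\sim F(X)/m$.

Applied to the minimizer of $\bar F$, this gives $\min\bar F\ge(1-o(1))\,\mathrm{OPT}(n,N)/m\sim R(n)$. Applied to the first $n$ pool points, it gives the matching upper bound. ∎

### A.5 Useful Facts

**(F1) Martingale representation and Girsanov's theorem.** Let $Z$ be a standard Brownian motion on $[0,1]$ with at most countably many coordinates and natural filtration $\mathcal F_t$. Let $\Xi$ be $\mathcal F_1$-measurable with mean one, bounded above and bounded away from zero. There is an almost everywhere unique predictable process $v$ with $\mathbb E\int_0^1\|v\|^2dt<\infty$ and
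$$\mathbb E[\Xi\mid\mathcal F_t]=\exp\Big(\int_0^t\langle v,dZ\rangle-\frac12\int_0^t\|v\|^2ds\Big).$$
Under $\Xi\cdot\mathbb P$, the process $Z-\int v\,dt$ is a standard Brownian motion.

**(F2) Wishart matrices** (Muirhead, 1982, Chapter 3; Vershynin, 2018, Chapter 4). Let $G$ be an $n\times m$ standard Gaussian matrix with $m\le n$. The ordered eigenvalues of $G^\top G$ have density
$$c_{n,m}\prod_it_i^{(n-m-1)/2}e^{-t_i/2}\prod_{i<j}(t_i-t_j),\qquad c_{n,m}=\frac{\pi^{m^2/2}}{2^{nm/2}\,\Gamma_m(n/2)\,\Gamma_m(m/2)},$$
where $\Gamma_m$ is the multivariate gamma function. With probability at least $1/2$, $\|G^\top G/n-I\|\le C\sqrt{m/n}$. If $m=n$, then $(\det G)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$.

**(F3) Gaussian integral.** If $z\sim\mathcal N(0,t\Sigma)$, then $\mathbb Ee^{-\|a-z\|^2/2}=\det(I+t\Sigma)^{-1/2}e^{-v_a(t)/2}$.

**(F4) Craig's formula** (Craig, 1991). For $s\ge0$,
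$$\mathbb P(\chi_1^2\ge s)=\frac2\pi\int_0^{\pi/2}e^{-s/(2\sin^2\vartheta)}\,d\vartheta .$$
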